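# Where Optimal Sensors Go: Limit Laws for Entropy and Mutual Information Placements in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor locations for a Gaussian process (GP) are commonly chosen by maximizing either the entropy of the selected readings or their *mutual information* with the unselected ones. Experiments suggest that entropy pushes sensors to the boundary, that mutual information does not, and that mutual information therefore predicts better. We test these claims by computing the limiting distribution and the leading-order prediction error of optimal placements. When a fraction $\alpha$ of the candidate sites is selected, we obtain explicit formulas in every dimension, for the squared exponential kernel and for nonstationary Matérn kernels. For small $\alpha$, mutual information predicts strictly better than entropy unless both limits are uniform. This advantage can disappear on the fine discretizations that the greedy approximation guarantee requires. There, for the squared exponential kernel, optimal and greedy placements under both criteria converge to the *equilibrium measure* of the domain and predict no better than random sites. Without noise, on an interval, mutual information abandons a neighborhood of the boundary, and its error exceeds that of entropy by an exponential factor.

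**Keywords:** Gaussian processes, experimental design, mutual information, sensor placement, equilibrium measure

## 1. Introduction

A sensor network is deployed to predict a field at the places where it has no sensors. The locations, however, are usually chosen by optimizing an information criterion. The classical choice is entropy (Shewry and Wynn, 1987). Krause, Singh and Guestrin (2008) argued for the mutual information criterion of Caselton and Zidek (1984) instead.

Their argument had two parts. The first was a theorem: on a sufficiently fine discretization, the greedy algorithm attains essentially a $1-1/e$ fraction of the optimal mutual information. The second was empirical: entropy wastes sensors on the boundary, while mutual information places them centrally and predicts better. This second part remains a standard reason for preferring mutual information (cf. Jakkala et al., 2026). An approximation guarantee cannot establish it, since such a guarantee says neither where the sensors go nor how well they predict.

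We answer both questions asymptotically, for $k$ sensors chosen among $n$ sites. Our results are the following.

- **Limit laws.** When $k/n\to\alpha$, optimal placements have explicit limiting densities and prediction errors. The kernel enters through one exponent and one spatial profile, which we identify for the two most widely used kernel families (Theorems 2 and 3).
- **The advantage of mutual information.** Whenever the profile is nonconstant, mutual information predicts strictly better for all small $\alpha$. For the squared exponential kernel, entropy occupies almost every site in a boundary layer, while the density for mutual information stays below one half. The ranking is reversed at $\alpha=1/2$ (Theorem 4).
- **Fine discretizations.** For the squared exponential kernel and $n\ge k^2$, the two criteria have the same boundary bias, and so do their greedy algorithms. Their prediction error on a box is suboptimal by a factor exponential in the dimension (Theorem 5).
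- **Noiseless sensors.** On an interval, mutual information does avoid the boundary, at an exponential cost in prediction error (Theorem 6).

Section 2 fixes the model, and Section 3 describes the posterior variance of a dense network. Sections 4, 5 and 6 treat the three regimes. Section 7 discusses earlier work, and Section 8 states what remains unproved. All proofs are in Appendix A.

## 2. Gaussian Processes and Sensor Placements

### 2.1 The Model

Let $D\subset\mathbb R^d$ be a convex body whose boundary lies in the zero set of a nonzero polynomial, for example a polytope or an ellipsoid. Let $\nu$ be the uniform probability measure on $D$.

The set $V$ of candidate sites has $n$ elements. We assume that $D$ is partitioned into cells of measure $1/n$ and diameter $O(n^{-1/d})$, each containing one site. The cell centers of a regular grid on a box are an example. Functions on $V$ are identified with step functions on $D$.

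The field is a GP with a fixed continuous kernel $K$. Except in Section 6, readings have independent Gaussian noise of fixed positive variance. We rescale the field so that this variance is one.

Let $\mathcal H$ be the reproducing kernel Hilbert space and $\phi_x=K(x,\cdot)$. For a finite measure $\mu$ on $D$, put

$$M_\mu=I+\int\phi_x\otimes\phi_x\,d\mu,\qquad Q_\mu(f)=\|f\|_{\mathcal H}^2+\int f^2d\mu,\qquad L(\mu)=\log\det M_\mu .$$

If each point $a$ is read with precision $\mu(\{a\})$, the posterior covariance is $C_\mu(x,y)=\langle\phi_x,M_\mu^{-1}\phi_y\rangle$. The posterior variance is

$$v_\mu(x)=C_\mu(x,x)=\sup_{f\ne0}\frac{f(x)^2}{Q_\mu(f)}.\tag{1}$$

In this notation a set stands for its counting measure, and a function $q\ge0$ stands for $\sum_{a\in V}q(a)\delta_a$.

### 2.2 Design Criteria

For $A\subset V$ with $|A|=k$, write $B=V\setminus A$. The entropy of the readings at $A$ is $\frac12L(A)$ plus a constant. Their mutual information with the readings at $B$ is $\frac12[L(A)+L(B)-L(V)]$. Both criteria therefore maximize

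$$F(A)=L(A)+\theta L(B),$$

with $\theta=0$ for entropy and $\theta=1$ for mutual information.

A placement is *stable* if no exchange of a selected and an unselected site increases $F$ by more than $1/n$. Optimal placements are stable. Since $0\le F=O(n)$, pairwise exchange reaches a stable placement from any start in $O(n^2)$ exchanges. The *greedy* placement is built by adding, $k$ times, a site that maximizes the increase of $F$.

We measure prediction quality by the mean squared error at the unsensed sites,

$$R(A)=\frac1{n-k}\sum_{y\in B}v_A(y).$$

### 2.3 Kernels

We consider two families.

**(M) Nonstationary Matérn kernels.** These are $K(x,y)=s(x)s(y)K_0(\Phi(x)-\Phi(y))$, where

$$K_0(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}(1+|\xi|^2)^{-\tau}d\xi,\qquad \tau>d/2 .$$

The amplitude $s$ is continuous and positive. The deformation $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^d$ (cf. Sampson and Guttorp, 1992).

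**(SE) Squared exponential kernels.** These are $K(x,y)=s^2\exp(-|\Lambda(x-y)|^2/2)$, with $s>0$ constant and $\Lambda$ an invertible matrix.

## 3. The Variance of a Dense Network

Our analysis of placements uses one property of the kernel: asymptotically, the variance at a point depends only on the density of measurements at that point.

**Definition 1** *A kernel obeys a* local law *with exponent $\gamma\in[0,1)$, profile $w$ and scale $N=N_n\to\infty$ if $w>0$ almost everywhere, $\int w\,d\nu=1$, $\max_Vv_V=o(1/\log n)$, and for every continuous $q:D\to(0,\infty)$,*

$$\frac nN\,v_q\big|_V\longrightarrow w\,q^{\gamma-1}\quad\text{in }L^1(\nu).$$

Thus $N$ is the effective number of parameters resolved by the full network, and $w$ describes where they are located.

Let $\omega$ be the pluripotential *equilibrium measure* of $D\subset\mathbb C^d$, normalized to mass one (Klimek, 1991). It is the limiting distribution of the points that maximize the polynomial Vandermonde determinant on $D$. It commutes with affine maps and does not charge zero sets of polynomials. On $[-1,1]^d$ its density with respect to $\nu$ is $\prod_i\frac{2}{\pi}(1-x_i^2)^{-1/2}$. On the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$. Put

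$$N(t)=\frac1{d!}\left(\frac{\log t}{\log\log t}\right)^d .$$

**Theorem 2** *Both families obey a local law.*

1. *For (M), $\gamma=d/(2\tau)$, the scale is a constant times $n^\gamma$, and $w\propto s^{2\gamma}|\det\nabla\Phi|^{1-\gamma}$.*
2. *For (SE), $\gamma=0$, the scale is $N(n)$, and $w=d\omega/d\nu$. This density is continuous in the interior of $D$, and $w(x)\ge c_D\operatorname{dist}(x,\partial D)^{-1/2}$ for some $c_D>0$.*

The Matérn profile reflects the nonstationarity of the field and ignores the boundary. The squared exponential profile reflects only the shape of $D$. It does not depend on the length scales or the noise level.

## 4. Limit Laws for Placements

We now let $k/n\to\alpha\in(0,1)$. A sequence of placements has *limiting density* $p:D\to[0,1]$ if

$$\frac1n\sum_{a\in A}\psi(a)\to\int\psi\,p\,d\nu$$

for every continuous $\psi$. Equivalently, $1_A\to p$ weak-$*$ in $L^\infty(\nu)$. The value $p(x)$ is the fraction of the sites near $x$ that receive a sensor.

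### 4.1 Densities and Prediction Errors

Define $p_H$ and $p_{MI}$ by

$$p_H=\min\left\{1,(w/c_H)^{1/(1-\gamma)}\right\},\qquad w\left[p_{MI}^{\gamma-1}-(1-p_{MI})^{\gamma-1}\right]=c_{MI}.\tag{2}$$

The constants $c_H$ and $c_{MI}$ are the unique ones for which each density has integral $\alpha$. Also let

$$\mathcal R(p)=\frac1{1-\alpha}\int(1-p)\,w\,p^{\gamma-1}d\nu .$$

**Theorem 3** *Suppose that the kernel obeys a local law and $k/n\to\alpha\in(0,1)$. Every sequence of stable placements has limiting density $p=p_H$ under the entropy criterion, and $p=p_{MI}$ under the mutual information criterion. In both cases*

$$\frac nN R(A)\longrightarrow\mathcal R(p).$$

*Moreover, $\frac nN\min_{|A|=k}R(A)$ converges to the infimum of $\mathcal R(p)$ over all measurable $p:D\to[0,1]$ with integral $\alpha$.*

The proof must exclude placements that oscillate on the scale resolved by the network. Such oscillations are invisible in the limiting density, but they can change the error. This is why Definition 1 requires convergence in $L^1$.

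For a stationary Matérn kernel, $w=1$ and both densities equal $\alpha$. Any boundary effect then involves only $o(k)$ sensors. For (SE) and $\alpha<1/2$, Equation (2) becomes

$$p_H=\min\{1,w/c_H\},\qquad p_{MI}=\frac12+\frac w{c_{MI}}-\sqrt{\frac14+\frac{w^2}{c_{MI}^2}} .$$

Since $c_H\le1/\alpha$, entropy takes all but $o(n)$ of the sites within distance $(c_D\alpha)^2$ of the boundary. Mutual information also favors the boundary, but its density stays below $1/2$ and tends to $1/2$ there.

### 4.2 Which Criterion Predicts Better

**Theorem 4** *Suppose that $w$ is not almost everywhere constant and that $w^{1/(1-\gamma)}$ is integrable. Then there is $\alpha_0>0$ such that*

$$\mathcal R(p_{MI})<\mathcal R(p_H)\qquad\text{for all }0<\alpha<\alpha_0 .$$

*This applies to every kernel (SE) and to every kernel (M) with nonconstant profile. For (SE), the strict inequality is reversed at $\alpha=1/2$.*

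Entropy equalizes the variance at the unsensed sites. Measured by average error, this gives too many sensors to the difficult regions. The term $L(B)$ partly corrects the excess. For example, evaluating the formulas for (SE) on an interval with $\alpha=0.1$ gives these rounded values.

| Density | Uniform | Entropy | Mutual information | Best possible |
|---|---|---|---|---|
| $\mathcal R$ | 10 | 9.79 | 9.25 | 9.04 |

## 5. Fine Discretizations

The guarantee of Krause et al. (2008, Corollary 6) uses a mesh that is polynomially fine in $k$. In this regime the correction from $L(B)$ is too small to matter.

**Theorem 5** *Let the kernel be (SE), let $k\to\infty$ with $n\ge k^2$, and let $A$ be a stable or a greedy placement for either criterion. Then:*

1. *The empirical measure $\frac1k\sum_{a\in A}\delta_a$ converges weakly to $\omega$.*
2. *$R(A)\ge(1-o(1))N(k)/k$, with asymptotic equality for stable placements. A uniformly random placement also has error $(1+o(1))N(k)/k$, in probability.*
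3. *The smallest error of any placement is $(1+o(1))\left(\int\sqrt w\,d\nu\right)^2N(k)/k$.*

On a box, $\left(\int\sqrt w\,d\nu\right)^2=(0.9138\ldots)^d$. Even exact maximization of mutual information therefore loses a factor of about $1.094^d$ in prediction error.

## 6. Noiseless Sensors

Without noise, the criteria use $\log\det K_{AA}$ in place of $L(A)$, and $v_A$ is the variance given the exact values at $A$. For $0<m<1$, let

$$u_m(x)=\frac2\pi\arctan\frac m{\sqrt{1-m^2-x^2}}\quad\text{if }x^2<1-m^2,\qquad u_m(x)=1\quad\text{otherwise}.$$

**Theorem 6** *Let $V$ consist of the midpoints of $n$ equal subintervals of $[-1,1]$. Let the kernel be (SE), let the readings be noiseless, and let $k/n\to\alpha\in(0,1/2)$. Optimal placements $A_H$ for entropy have limiting density $u_\alpha$. Optimal placements $A_{MI}$ for mutual information have limiting density*

$$\frac{1-u_{1-2\alpha}(x)}2=\frac1\pi\arctan\frac{\sqrt{(4\alpha(1-\alpha)-x^2)_+}}{1-2\alpha}.$$

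*There is $c>0$, depending on $\alpha$, such that $R(A_{MI})\ge e^{cn}R(A_H)$ for all large $n$.*

Here mutual information puts only $o(n)$ sensors outside $|x|\le2\sqrt{\alpha(1-\alpha)}$. The rest of the interval must be predicted essentially by extrapolation.

## 7. Related Work

### 7.1 Information-Theoretic Criteria

Huan et al. (2024) survey design criteria and their optimization. Beck and Guillas (2016) observed that mutual information is sensitive to the candidate set, and that with a nugget its second term flattens as that set grows. This observation is the first step in our proof of Theorem 5. We know of no earlier limiting distribution or sharp error asymptotics for mutual information placements.

### 7.2 Asymptotic Design

For polynomial regression of large degree, the arcsine limit of D-optimal designs and its efficiency are classical (cf. Kiefer and Studden, 1976). Berman et al. (2011) proved the equidistribution of Fekete points in several variables, and Bloom et al. (2010) treated D-optimal polynomial designs. The theorem of Berman et al. is the main external result we use.

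For kernels, Bos and De Marchi (2011) studied determinant-maximizing points for the Gaussian kernel in one variable. Wenzel et al. (2021) proved quasi-uniformity of greedy points for Sobolev kernels, which does not determine a limiting density. Optimal design densities for processes on an interval go back to Sacks and Ylvisaker (1966). The density $u_m$ is due to Rakhmanov (1996). Our contribution in Section 6 is the reduction of mutual information to his extremal problem, and the comparison of errors.

### 7.3 Techniques

The Matérn local law is in the spirit of the equivalent kernel of Silverman (1984). We use the standard domain monotonicity and affine covariance of Christoffel functions (cf. Ditzian and Prymak, 2016), and a weight comparison related to that of Kroó and Lubinsky (2013). Threshold conditions for designs of bounded density are classical (cf. Fedorov, 1989). We pass to the limit in them by the monotonicity method of Minty (1962).

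## 8. Future Work

Our results are asymptotic and give no rates. For (SE), the relevant polynomial degree is only $\log n/\log\log n$, so convergence may be slow. Theorem 3 covers greedy selection followed by pairwise exchange, but we have not proved it for greedy selection alone. Theorem 6 is proved only in one dimension. It would also be useful to establish a local law for kernels that are analytic only in a strip, such as the rational quadratic kernel.

## 9. Conclusions

When noisy sensors occupy a small positive fraction of the sites, mutual information improves on entropy by limiting the concentration of sensors in difficult regions. For the squared exponential kernel, this benefit vanishes on very fine discretizations, and on an interval without noise it becomes an exponential loss. The candidate set and the noise level are therefore part of the mutual information criterion, and they should be chosen with its prediction error in mind.

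## Appendix A. Proofs

Constants $C,c>0$ may depend on $D$, the kernel, the cell-diameter constant and fixed test functions. We write $\|f\|_D=\max_D|f|$ and

$$\operatorname{df}(\mu)=\int v_\mu\,d\mu=\operatorname{tr}(I-M_\mu^{-1}).$$

The following facts come from concavity of $\log\det$, operator convexity of the inverse, and the determinant lemma. Here $b$ is a nonnegative weight vector.

- $L(b)$ is concave, with gradient $v_b$.
- $v_b(x)$ is convex and nonincreasing in $b$, with derivative $-C_b(x,y)^2$ in $b(y)$.
- $\operatorname{df}(b)$ is concave and nondecreasing, with derivative $v_b(y)-\sum_xb(x)C_b(x,y)^2$ in $b(y)$.
- Adding $y$ to $A$ changes $L$ by $\log(1+v_A(y))$. Removing $a\in A$ changes it by $\log(1-v_A(a))$.

### A.1 Local Laws

Let $\mathcal P_j$ denote the polynomials of total degree at most $j$. Markov's inequality on convex bodies states that $\|\nabla P\|_D\le Cj^2\|P\|_D$ for $P\in\mathcal P_j$ (Wilhelmsen, 1974). It implies

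$$\|P\|_D^2\le Cj^{2d}\int P^2d\nu,\qquad \frac1n\sum_{a\in V}P(a)^2=(1+o(1))\int P^2d\nu,\tag{3}$$

the second relation holding uniformly for $j=O(\log n)$.

We use the following form of Theorem C of Berman et al. (2011).

**(BBW)** *Let $\mu_j$ be probability measures on $D$ with $\|P\|_D\le e^{o(j)}\|P\|_{L^2(\mu_j)}$ for all $P\in\mathcal P_j$. Then, weakly,*

$$\frac1{\dim\mathcal P_j}\left(\sup_{P\in\mathcal P_j}\frac{P(x)^2}{\int P^2d\mu_j}\right)\mu_j(dx)\longrightarrow\omega .$$

Their volume hypothesis holds here because the $L^2$ and uniform unit balls agree up to a factor $e^{o(j)}$.

Let $\mathcal K_j$ be the reproducing kernel of $\mathcal P_j$ in $L^2(\nu)$. Put $\kappa_j(x)=\mathcal K_j(x,x)=\sup_PP(x)^2/\int P^2d\nu$.

**Lemma 7** *The measure $\omega$ has a density $w$ as described in Theorem 2. Moreover, $\kappa_j/\dim\mathcal P_j\to w$ locally uniformly in the interior of $D$.*

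**Proof** Let $0<\eta<1$ and $|x'-x|\le\eta\operatorname{dist}(x,\partial D)$. By convexity, $y\mapsto x'+(1-\eta)(y-x)$ maps $D$ into itself and sends $x$ to $x'$. Composing polynomials with this map gives $\kappa_j(x')\le(1-\eta)^{-d}\kappa_j(x)$.

The functions $\kappa_j/\dim\mathcal P_j$ have integral one, so they are locally uniformly bounded and equicontinuous. By (3) and (BBW), every locally uniform subsequential limit is a density of $\omega$ in the interior. This proves convergence. Our assumption on $\partial D$ gives $\omega(\partial D)=0$.

For the lower bound, enclose $D$ in a cube of side $2\operatorname{diam}D$. Choose it with one face in a supporting hyperplane at the boundary point nearest to $x$. The quantity $\sup_PP(x)^2/\int_DP^2dx$ decreases when $D$ is replaced by the cube. Passing to the limit and using the product arcsine density of the cube gives the bound. ∎

For (SE), a linear change of variables makes $\Lambda=I$. With $g(x)=se^{-|x|^2/2}$, the functions $g(x)x^\beta/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H$. Let $\mathcal H_j=g\mathcal P_j$. For $j\ge1$,

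$$\|f\|_D^2\le\frac{C^j}{j!}\|f\|_{\mathcal H}^2\quad(f\perp\mathcal H_j),\qquad \|f\|_{\mathcal H}^2\le C^jj!\,\|f\|_D^2\quad(f\in\mathcal H_j).\tag{4}$$

The first bound is the tail of the exponential series. The second holds because the coefficients of $P\in\mathcal P_j$ are at most $C^j\|P\|_D$.

For large $t$, let $j_-$ be the largest $j$ with $C^jj!\le te^{-\sqrt{\log t}}$. Let $j_+$ be the smallest $j$ with $C^j/j!\le t^{-1}e^{-\sqrt{\log t}}$. Both are asymptotic to $\log t/\log\log t$, so $\dim\mathcal H_{j_\pm}\sim N(t)$. Define

$$\kappa_\mu(x)=\sup_{f\in\mathcal H_{j_-}}\frac{f(x)^2}{\int f^2d\mu}.$$

**Lemma 8** *Let the kernel be (SE), fix $C_0$, and let $t\to\infty$. If $\mu(D)\le t(\log t)^{C_0}$, then*

$$\operatorname{df}(\mu)\le(1+o(1))N(t),\qquad L(\mu)\le(\log t)^{d+1}.$$

*If also $\|v_\mu\|_D\le(\log t)^{C_0}/t$, then $\int|v_\mu-\kappa_\mu|\,d\mu=o(N(t))$ and $v_\mu\mu/N(t)\to\omega$ weakly. These statements are uniform over such $\mu$.*

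**Proof** Write $T=M_\mu-I$. By (4), the trace of $T$ over $\mathcal H_{j_+}^\perp$ is $o(1)$. On that subspace bound both $T(I+T)^{-1}$ and $\log(I+T)$ by $T$. On $\mathcal H_{j_+}$ bound them by their norms. This proves the first two claims.

For $f\in\mathcal H_{j_-}$, Equations (1) and (4) and the variance assumption give $\|f\|_{\mathcal H}^2=o(Q_\mu(f))$. Thus $Q_\mu(f)=(1+o(1))\int f^2d\mu$, and $v_\mu\ge(1-o(1))\kappa_\mu$. Since $\int\kappa_\mu d\mu=\dim\mathcal H_{j_-}$, the bound on $\operatorname{df}$ yields the $L^1$ estimate.

Let $\mu'$ be the probability measure proportional to $g^2\mu$. The same inequalities give $\|P\|_D^2\le(\log t)^C\int P^2d\mu'$ on $\mathcal P_{j_-}$. As $(\log t)^C=e^{o(j_-)}$, (BBW) shows that $\kappa_\mu\mu/N(t)\to\omega$. The argument applies to every admissible sequence of measures, which gives uniformity. ∎

**Proof [Theorem 2]** *Case (SE).* We prove a slightly more general statement. For $t\to\infty$ with $t\le n$, and $\mu=\frac tn\sum_aq(a)\delta_a$,

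$$\|v_\mu\|_D\le\frac{(\log t)^C}t,\qquad \frac t{N(t)}v_\mu\big|_V\to\frac wq\quad\text{in }L^1(\nu).\tag{5}$$

Split $f=f_1+f_2$ with $f_1\in\mathcal H_{j_+}$ and $f_2\perp\mathcal H_{j_+}$. Then $\|f_2\|_D^2\le\|f\|_{\mathcal H}^2/t$, and (3) gives

$$\|f_1\|_D^2\le Cj_+^{2d}\,\frac1n\sum_af_1(a)^2\le Cj_+^{2d}\,Q_\mu(f)/t .$$

This is the first part of (5), so Lemma 8 applies.

Fix $\eta>0$. Choose a polynomial $U$, of some degree $i$, with $|U/(g\sqrt q)-1|\le\eta$ on $D$. Applying (3) to the products $UP$ gives

$$t\,q(a)\kappa_\mu(a)\le(1+O(\eta)+o(1))\,\kappa_{j_-+i}(a).$$

Both $tq\kappa_\mu$ and $\kappa_{j_-+i}$ have average $(1+o(1))N(t)$ over $V$. Their $L^1$ distance is therefore $(O(\eta)+o(1))N(t)$. The step function $\kappa_{j_-+i}|_V/N(t)$ tends to $w$ in $L^1$, by Lemma 7 and Scheffé's lemma. Letting $\eta\to0$ and using Lemma 8 proves (5). The case $t=n$ is the local law.

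*Case (M).* Let $a_x$ be the site in the cell of $x$, and put $r=n^{-1/(2\tau)}$. Substitute $f=s\cdot h((\Phi-\Phi(a_x))/r)$ in (1), with $h\in H^\tau(\mathbb R^d)$. This gives

$$n^{1-\gamma}v_q(a_x)=s(a_x)^2\sup_h\frac{h(0)^2}{(2\pi)^{-d}\int(r^2+|\xi|^2)^\tau|\hat h|^2d\xi+\int h^2d\mu_n},\tag{6}$$

where $\mu_n$ puts mass $q(a)s(a)^2/(nr^d)$ at $(\Phi(a)-\Phi(a_x))/r$. The rescaled mesh $n^{-1/d}/r$ tends to zero. For interior $x$, therefore, $\mu_n$ converges vaguely to $\lambda$ times Lebesgue measure, where

$$\lambda=\frac{q(x)s(x)^2}{|D|\,|\det\nabla\Phi(x)|}.$$

For a ball $U$, let $|h|_{\tau,U}$ be the Sobolev–Slobodeckij seminorm. Normalize it so that its square on $\mathbb R^d$ is $(2\pi)^{-d}\int|\xi|^{2\tau}|\hat h|^2$. There is a polynomial $P$ of degree less than $\tau$ with $\|h-P\|_{H^\tau(U)}\le C|h|_{\tau,U}$ (Dupont and Scott, 1980). Also, $H^\tau(U)$ embeds compactly in $C(\bar U)$.

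Fix $U$ centered at zero. By convexity of $D$, the rescaled domain contains a ball of fixed radius inside $U$, uniformly in $x\in D$. For large $n$, then, $\mu_n(U)\le C$ and $\int_UP^2d\mu_n\ge c\|P\|_{H^\tau(U)}^2$ for polynomials of degree less than $\tau$. Combining these facts,

$$\|h\|_{H^\tau(U)}^2\le C_U\left(|h|_{\tau,U}^2+\int_Uh^2d\mu_n\right).\tag{7}$$

In particular, (6) is bounded uniformly in $x$ and $n$.

For interior $x$, we claim that the supremum in (6) tends to

$$\sup_{h\in H^\tau}\frac{h(0)^2}{|h|_{\tau,\mathbb R^d}^2+\lambda\|h\|_2^2}=(2\pi)^{-d}\int\frac{d\xi}{|\xi|^{2\tau}+\lambda}=b_{d,\tau}\lambda^{\gamma-1}.$$

Smooth compactly supported test functions give the lower bound. For the upper bound, take near-maximizers with denominator one. By (7), a subsequence converges locally uniformly, and weakly in $H^\tau$ on every ball. By lower semicontinuity, its limit satisfies $|h|_{\tau,U}^2+\lambda\int_Uh^2\le1$ for every $U$. The limit thus lies in $H^\tau(\mathbb R^d)$ and has limiting denominator at most one, which proves the claim.

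Bounded convergence now gives the local law, with $Nw=b_{d,\tau}\,n^\gamma s^{2\gamma}(|D|\,|\det\nabla\Phi|)^{1-\gamma}$. ∎

### A.2 Limit Laws

Throughout this subsection $\varepsilon=N/n$. A local law implies $\varepsilon\to0$ and $\operatorname{df}(V)\sim N$.

**Lemma 9** *Under a local law, any sequence of placements with limiting density $p$ satisfies*

$$\liminf\frac1N\sum_{x\in V}v_A(x)\ge\int wp^{\gamma-1}d\nu,\qquad \limsup\frac{\operatorname{df}(A)}N\le\int wp^\gamma d\nu,$$

*where $0^0=1$.*

**Proof** Let $q>0$ and $\psi$ be continuous. Since $v_{q+u\psi}(y)$ is convex in $u$, its derivative at zero lies between the left and right difference quotients. Apply the local law to these quotients and let the step tend to zero. We obtain

$$\varepsilon^{-1}\sum_xC_q(x,\cdot)^2\psi(x)\to(1-\gamma)\,w\,q^{\gamma-2}\psi\quad\text{in }L^1(\nu).$$

Now use the tangent inequalities at $q$ for the convex function $\sum_xv_b(x)$ and the concave function $\operatorname{df}(b)$. Their gradients converge in $L^1$, by the cases $\psi=1$ and $\psi=q$. Also $1_A\to p$ weak-$*$. Hence

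$$\liminf\frac1N\sum_xv_A(x)\ge\int w\left[q^{\gamma-1}-(1-\gamma)q^{\gamma-2}(p-q)\right]d\nu,$$

$$\limsup\frac{\operatorname{df}(A)}N\le\int w\left[q^\gamma+\gamma q^{\gamma-1}(p-q)\right]d\nu .$$

Let $q\to p+\eta$ almost everywhere with $\eta\le q\le1+\eta$, and then let $\eta\to0$. ∎

Extend $F$ to $[0,1]^V$ by $F(b)=L(b)+\theta L(1-b)$. It is concave, with gradient $\nabla F_b=v_b-\theta v_{1-b}$.

**Lemma 10** *Under the assumptions of Theorem 3, stable placements admit numbers $c_n=O(\varepsilon)$ such that*

$$\sum_{y\in B}(\nabla F_A(y)-c_n)_++\sum_{a\in A}(c_n-\nabla F_A(a))_+=o(N).$$

**Proof** For $y\in B$ and $a\in A$, put

$$G(y)=\log(1+v_A(y))+\theta\log(1-v_B(y)),$$

$$G(a)=-\log(1-v_A(a))-\theta\log(1+v_B(a)).$$

Removing a site can only increase variances, so exchanging $a$ and $y$ increases $F$ by at least $G(y)-G(a)$. Stability gives

$$\max_BG\le c_n+1/n,\qquad c_n:=\min_AG.\tag{8}$$

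Both $\sum_Av_A$ and $\sum_Bv_B$ are at most $\operatorname{df}(V)=O(N)$. Some $a\in A$ thus has $v_A(a)=O(\varepsilon)$, and some $y\in B$ has $v_B(y)=O(\varepsilon)$. Hence $c_n=O(\varepsilon)$.

If $\theta=0$, then (8) gives $v_A\le c_n+o(\varepsilon)$ on $B$ and $v_A\ge c_n-o(\varepsilon)$ on $A$, as required.

If $\theta=1$, then (8) gives

$$1+v_A(y)\le\frac{e^{c_n+1/n}}{1-v_B(y)},\qquad 1+v_B(a)\le\frac{e^{-c_n}}{1-v_A(a)}.\tag{9}$$

Outside a set of $o(n)$ sites, the variance in the denominator is at most $\sqrt\varepsilon$. At all remaining sites, both $v_A$ and $v_B$ are then $O(\sqrt\varepsilon)$, and these sites are $o(1)$-dense in $D$. Since $|\sqrt{v_\mu(x)}-\sqrt{v_\mu(x')}|\le\|\phi_x-\phi_{x'}\|$ for every $\mu$, both variances tend to zero uniformly on $D$.

Expanding (9) now gives $\nabla F_A(y)\le c_n+o(\varepsilon+v_B(y))$ and $\nabla F_A(a)\ge c_n-o(\varepsilon+v_A(a))$, uniformly. The error terms sum to $o(N)$. ∎

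**Lemma 11** *Let $k\to\infty$ and $b\in[0,1]^V$. Suppose that $\sum_ab(a)\le(1-\eta)k$ for a fixed $\eta>0$, and that $\max_Vv_b\cdot\log(2+\operatorname{df}(b))\to0$. Select each site $a$ independently with probability $b(a)$. With probability $1-o(1)$, the resulting set $A_0$ has $|A_0|\le k$ and $v_{A_0}\le(1+o(1))v_b$. Consequently, some placement of size $k$ satisfies*

$$\sum_{y\in B}v_A(y)\le(1+o(1))\sum_y(1-b(y))v_b(y).$$

**Proof** Put $m=\max_Vv_b$. The operator $Z=M_b^{-1/2}(M_{A_0}-M_b)M_b^{-1/2}$ is a sum of independent centered terms of norm at most $m$. Also $\|\mathbb EZ^2\|\le m$ and $\operatorname{tr}\mathbb EZ^2\le m\operatorname{df}(b)$. For fixed $u\in(0,1)$, the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7) gives

$$\Pr(\|Z\|>u)\le C(1+\operatorname{df}(b))e^{-cu^2/m}\to0 .$$

Chebyshev's inequality controls $|A_0|$. By Markov's inequality, $\sum_{y\notin A_0}v_b(y)$ is at most $1+u$ times its mean with probability at least $u/(1+u)$. Choose an outcome with all three properties, add arbitrary sites to reach size $k$, and let $u\to0$. ∎

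**Proof [Theorem 3]** Pass to a subsequence along which $1_A\to p$ weak-$*$ and $c_n/\varepsilon\to c_*$. For continuous $q:D\to(0,1)$, concavity of $F$ and Lemma 10 give

$$\sum_V(\nabla F_q-c_n)(q-1_A)\le\sum_V(\nabla F_A-c_n)(q-1_A)\le o(N).$$

Write $\Gamma(q)=q^{\gamma-1}-\theta(1-q)^{\gamma-1}$, a strictly decreasing function. Dividing by $N$ and applying the local law,

$$\int(w\Gamma(q)-c_*)(q-p)\,d\nu\le0.\tag{10}$$

By dominated convergence, (10) holds for every measurable $q$ bounded away from $0$ and $1$.

Let $p_*$ solve $w\Gamma(p_*)=c_*$, with $p_*=1$ where $\theta=0$ and $c_*\le w$. In (10), take $q$ to be $(p+p_*)/2$ clipped to $[\eta,1-\eta]$. Where no clipping occurs, the integrand is nonnegative, and it is positive if $p\ne p_*$. Where clipping occurs, $|q-p|\le\eta$ and $|\Gamma(q)|\le2/\eta$, so the integrand is at least $-2w-|c_*|$. As $\eta\to0$, the integrand tends to a function that is positive on $\{p\ne p_*\}$ and zero elsewhere. Fatou's lemma forces $p=p_*$ almost everywhere.

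The condition $\int p\,d\nu=\alpha$ identifies $c_*$ with the constant in (2). All subsequential limits therefore agree.

Since $\sum_Bv_A=\sum_Vv_A-\operatorname{df}(A)$, Lemma 9 gives $\liminf R(A)/\varepsilon\ge\mathcal R(p)$. In the other direction, Lemma 10 gives

$$\sum_Bv_A\le|B|c_n+\theta\operatorname{df}(B)+o(N).$$

Applying Lemma 9 to $B$ and then using (2),

$$\limsup\frac1N\sum_Bv_A\le(1-\alpha)c_*+\theta\int w(1-p)^\gamma d\nu=(1-\alpha)\mathcal R(p).\tag{11}$$

It remains to treat the smallest error. The lower bound from Lemma 9 holds along any subsequence of arbitrary placements that has a limiting density. For the upper bound, Lemma 11 and the local law give

$$\limsup\frac1N\min_A\sum_Bv_A\le\int(1-q)\,w\,q^{\gamma-1}d\nu$$

for continuous $q:D\to(0,1)$ with $\int q\,d\nu<\alpha$. Given $p$ with $\mathcal R(p)<\infty$, let $q$ approximate $(1-2\eta)p+\eta\alpha$, and then let $\eta\to0$. ∎

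**Proof [Theorem 4]** By the identity in (11), $\mathcal R(p_H)=c_H$ and $\mathcal R(p_{MI})\le c_{MI}+1/(1-\alpha)$. It suffices to find $b>1$ such that $c_H>c_{MI}+b$ for all small $\alpha$.

Put $r=1/(1-\gamma)$. Since $w$ is nonconstant with mean one, $\int w^{r+1}d\nu>\int w^rd\nu$, where the left side may be infinite. Choose $b>1$ with $\int w^r(w-b)\,d\nu>0$.

Suppose that $c_H\le c_{MI}+b$ along a sequence $\alpha\to0$. Write $z=c_{MI}$, which tends to infinity. By (2),

$$p_H\ge w^r\max(z+b,w)^{-r},\qquad p_{MI}\le w^r(z+w)^{-r}.$$

The two densities have equal integrals. Hence $\int w^rh_z\,d\nu\le0$, where

$$h_z=\frac{z^{r+1}}r\left[\max(z+b,w)^{-r}-(z+w)^{-r}\right].$$

We have $h_z\ge-b$ and $h_z\to w-b$ pointwise. Fatou's lemma contradicts the choice of $b$.

For (SE) at $\alpha=1/2$, we have $p_{MI}=1/2$ and $\mathcal R(p_{MI})=2$. Since $w$ is unbounded, $\mathcal R(p_H)=c_H=2\int\min(w,c_H)\,d\nu<2$. ∎

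### A.3 Fine Discretizations

**Proof [Theorem 5]** Write $N=N(k)$, and use Lemma 8 with $t=k$.

*Step 1: estimates for every $A$ with $|A|\le k$.* By (5) with $t=n$, we have $\sum_Af(a)^2\le k\|v_V\|_DQ_V(f)=o(Q_V(f))$. For large $k$, therefore,

$$v_B\le2v_V\le k^{-3/2}.\tag{12}$$

The set $B$ is $O(k^{-1/d})$-dense in $D$. Split any $f$ with $Q_A(f)\le1$ at degree $\lceil\log k\rceil$. By (4), the high-degree part is at most $k^{-2}$ on $D$. Markov's polynomial inequality for the other part gives $\|f\|_D\le(1+k^{-c})\max_B|f|+O(k^{-2})$. Also $v_A\ge s^2/\|M_A\|\ge c/k$. After decreasing $c$, we obtain

$$\max_Bv_A\ge(1-k^{-c})\|v_A\|_D.\tag{13}$$

*Step 2: stable placements.* Inequality (8) uses only stability. Lemma 8 gives $\min_Av_A\le\operatorname{df}(A)/k\le(1+o(1))N/k$. Together with (12) and (13), this yields

$$\|v_A\|_D\le(1+o(1))N/k,$$

which is the claimed upper bound on $R(A)$. Lemma 8 now shows that $N^{-1}\sum_Av_A(a)\delta_a\to\omega$. This measure is at most $1+o(1)$ times the empirical measure of $A$. Both have limiting mass one, so they have the same limit.

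*Step 3: greedy placements.* Let $A_j$ consist of the first $j$ selected sites. Put

$$m_j=\|v_{A_j}\|_D,\qquad \Delta_j=L(A_{j+1})-L(A_j),\qquad \ell=(\log k)^{d+1},\qquad j_0=\lceil k/\ell\rceil .$$

By (12) and (13), either greedy rule selects a site of variance at least $(1-k^{-c})m_j$. The $m_j$ are bounded and nonincreasing, and $\sum_j\Delta_j\le\ell$. Hence $m_j\le C\ell/j$. For $j_0\le j\le k$, Lemma 8 then gives $\operatorname{df}(A_j)=N+o(N)$. For $j_0\le j<k$ we also have $m_j\le(1+k^{-c})\Delta_j$.

Fix a continuous $\psi$, and put

$$Z=\frac1k\sum_{a\in A_k}e^{\psi(a)},\qquad b=\int\psi\,d\omega-\log Z .$$

Let $\mu_j$ give weight $je^{\psi(a)}/(kZ)$ to each $a\in A_k$, so that its mass is $j$. Interpolate the weights geometrically between $A_k$ and $\mu_j$. Lemma 8 applies along the whole path, and integrating the derivative of $L$ gives

$$L(\mu_j)=L(A_k)+N\left(\log\tfrac jk+b\right)+o(N)\left(1+\log\tfrac kj\right).$$

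On the other hand, concavity gives $L(\mu_j)\le L(A_j)+jm_j-\operatorname{df}(A_j)$.

Sum these relations over $j_0\le j<k$. We have

$$\sum_j[L(A_k)-L(A_j)]\ge\sum_jj\Delta_j-j_0\ell,\qquad \sum_jjm_j\le\sum_jj\Delta_j+k^{1-c}\ell .$$

The sums of $j\Delta_j$ cancel, leaving $N\sum_j(\log(j/k)+b+1)\le o(kN)$. Since $\int_0^1\log u\,du=-1$, we conclude that $b\le o(1)$.

Every weak limit $\rho$ of the empirical measures thus satisfies $\int\psi\,d\omega\le\log\int e^\psi d\rho$. Replace $\psi$ by $u\psi$ and let $u\to0$ from both sides. This gives $\rho=\omega$.

*Step 4: lower bounds on the error.* Consider any placements whose empirical measures converge to some $\rho$. Let $u$ be continuous with compact support in the interior of $D$. Put $i=\lceil\sqrt{j_-}\rceil$ and $j=j_--2i$. For $x\in B$, define

$$f_x(y)=u(x)\frac{g(y)}{g(x)}\left(1-\frac{|x-y|^2}{(\operatorname{diam}D)^2}\right)^i\mathcal K_j(x,y).$$

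Then $f_x\in\mathcal H_{j_-}$, and (3) and (4) give $\|f_x\|_{\mathcal H}^2=o(k)$.

By (3), the average of $\mathcal K_j(x,y)^2$ over $x\in B$ is at most $(1+o(1))\kappa_j(y)$. When $|x-y|$ is bounded below, the factor raised to the power $i$ decays faster than every power of $j$. Lemma 7 therefore gives, uniformly in $y\in D$,

$$\frac1{|B|}\sum_{x\in B}f_x(y)^2\le Nw(y)u(y)^2+o(N).$$

The average of $Q_A(f_x)$ is thus at most $kN(\int u^2w\,d\rho+o(1))$. The average of $f_x(x)$ is $N(\int uw\,d\nu+o(1))$. By (1) and the Cauchy–Schwarz inequality,

$$\liminf\frac kNR(A)\ge\frac{\left(\int uw\,d\nu\right)^2}{\int u^2w\,d\rho}.$$

Let $\zeta$ be a cutoff function increasing to one in the interior of $D$. For $\rho=\omega$ take $u=\zeta/w$, and for $\rho=\nu$ take $u=\zeta$. Both choices give the lower bound one. For arbitrary $\rho$, the choice $u=\zeta/\sqrt w$ gives $\left(\int\sqrt w\,d\nu\right)^2$.

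*Step 5: upper bounds on the error.* Apply Lemma 11 with $b=(k/n)q$, where $q>0$ is continuous and $\int q\,d\nu<1$. By (5), the smallest error is at most $(\int w/q\,d\nu+o(1))N/k$. Take $q$ proportional to $\min(\sqrt w,T)$, and let $T\to\infty$ and $\int q\,d\nu\to1$. This proves part 3.

A uniformly random placement can be coupled to contain the set $A_0$ for $q=1-\eta$, with probability $1-o(1)$. Its empirical measure tends to $\nu$ in probability. Together with Step 4, this proves the remaining claim in part 2. ∎

### A.4 Noiseless Sensors

For bounded $u$ on $[-1,1]$, let $U_u(x)=\int\log|x-y|\,u(y)\,d\nu(y)$ and $\mathcal E(u)=\int U_u\,u\,d\nu$. We use three classical facts.

- $\mathcal E$ is strictly concave on densities of fixed mass.
- The arcsine law $\omega$ is the only probability measure on $[-1,1]$ whose potential is constant there, and this constant is $-\log2$.
- The density $u_m$ has mass $m$. Its potential equals a constant $\lambda_m$ where $u_m<1$, and is at least $\lambda_m$ elsewhere on $[-1,1]$ (Rakhmanov, 1996).

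It follows that $u_m$ uniquely maximizes $\mathcal E$ among all bounded $u\le1$ of mass $m$, including signed ones. Integrating $U_{u_m}$ against $\omega$ shows that $\lambda_m<-m\log2$. The inequality is strict because $u_m$ is bounded, so that its continuous potential is not constant.

**Proof [Theorem 6]** We first show that, uniformly for $|A|=k$,

$$v_A(y)=e^{O(\sqrt k)}\,\frac{\Lambda^{2k}}{k!}\prod_{a\in A}(y-a)^2.\tag{14}$$

Rescale so that $\Lambda=1$ and the interval is $[-T,T]$. Then $v_A(y)$ is the supremum of $g(y)^2h(y)^2/\|h\|^2$ over $h=\sum_ih_ix^i$ vanishing on $A$, where $\|h\|^2=\sum_ii!\,h_i^2$.

Such an $h$ satisfies $h(y)=h^{(k)}(z)\prod_a(y-a)/k!$ for some $z\in[-T,T]$. By the Cauchy–Schwarz inequality,

$$h^{(k)}(z)^2\le\|h\|^2\sum_{i\ge0}\frac{(k+i)!}{(i!)^2}T^{2i}\le\|h\|^2\,k!\,e^{O(\sqrt k)}.$$

Conversely, $h=\prod_a(x-a)$ has

$$\|h\|^2\le\sum_i(k-i)!\binom ki^2T^{2i}\le k!\sum_i\frac{(kT^2)^i}{(i!)^2}\le k!\,e^{2T\sqrt k}.$$

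This proves (14).

By the chain rule for determinants,

$$\log\det K_{AA}=\sum_{a\ne a'\in A}\log|a-a'|+C_k+O(k^{3/2}),$$

where the sum is over ordered pairs and $C_k$ does not depend on $A$. If $A$ has limiting density $p$, the sum equals $n^2(\mathcal E(p)+o(1))$. Indeed, on an equally spaced grid the pairs at distance at most $\eta$ contribute only $O(n^2\eta\log(1/\eta))$.

Every $p:[-1,1]\to[0,1]$ of mass $\alpha$ is the limiting density of some sequence of placements. Subsequential limits of entropy optimizers therefore maximize $\mathcal E(p)$, and so equal $u_\alpha$. Subsequential limits of mutual information optimizers maximize

$$\mathcal E(p)+\mathcal E(1-p)=\tfrac12\mathcal E(1)+\tfrac12\mathcal E(1-2p).$$

They therefore satisfy $1-2p=u_{1-2\alpha}$.

To compare the errors, put $S_k=\Lambda^{2k}/k!$. Choose $a\in A_H$ with $a\to0$. For every $y\notin A_H$, optimality gives

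$$v_{A_H}(y)\le v_{A_H\setminus a}(y)\le v_{A_H\setminus a}(a).$$

By (14), $R(A_H)\le S_k\exp(2n\lambda_\alpha+o(n))$.

For the mutual information density $p$, we have $\int U_p\,d\omega=-\alpha\log2$. Some $x_0$ thus has $U_p(x_0)\ge-\alpha\log2$. Since $p<1$, there are unsensed sites $y\to x_0$. At these sites $\frac1n\sum_{a\in A_{MI}}\log|y-a|\to U_p(x_0)$, again by equal spacing. Hence

$$R(A_{MI})\ge\frac1nv_{A_{MI}}(y)\ge S_k\exp(-2n\alpha\log2-o(n)).$$

The inequality $\lambda_\alpha<-\alpha\log2$ completes the proof. ∎
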